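\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\fdr}{\mathrm{FDR}^{*}}
\newcommand{\fdp}{\mathrm{FDP}}
\newcommand{\eff}{\operatorname{eff}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\bPhi}{\overline{\Phi}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\numberwithin{equation}{section}

\title{False Discovery Rate Control for Hypotheses\\ Chosen Adaptively on the Same Data}
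\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An analyst submits $m$ hypotheses, choosing each after seeing the discoveries made so far on the same dataset. We give a procedure that keeps the false discovery rate (FDR) below $q$ however many discoveries are made. It assumes that the data are Gaussian or consist of at least polylogarithmically many independent records, that the $p$-values are insensitive to small changes in the data, and that the true null $p$-values along each line of questioning would be independent on fresh data. Without the last assumption, it controls an effective number of false discoveries. The procedure rejects everything that the Benjamini--Hochberg procedure (BHq) rejects at level $qe^{-W}$, with $W=O(\sqrt{(\log\log m)/q})$, whenever that list is at least a prescribed constant fraction of the list at level $q$. For small fixed $q$, no valid procedure has this guarantee unless $W$ is at least of order $1/\sqrt q$. As a consequence of the upper bound, a single procedure is both valid under adaptivity and asymptotically minimax, with the exact nonadaptive constant, in the polynomially sparse Gaussian sequence model. The proof compares the information that a discovery reveals about the sample with the information needed to produce a false one.
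\end{abstract}

\section{Introduction}\label{sec:intro}

Large datasets are analyzed many times, and the findings of one analysis suggest the hypotheses of the next. A geneticist who has found several associated variants may combine them into a score and test that score in the same cohort. The resulting $p$-value is no longer valid, because the hypothesis was built from the noise that is now used to test it. The usual guarantees for the Benjamini--Hochberg procedure (BHq) \cite{BH} then cease to apply.

The theory of adaptive data analysis \cite{DFH1,BNS} addresses this problem by keeping \emph{every} answer accurate. With the sparse vector technique, only the discoveries need to be paid for \cite{DFH2}. Even so, the known bounds for $k$ discoveries require effects of about $k^{1/4}$ standard errors, up to logarithmic factors. Moreover, for high-dimensional data no method can accurately answer more than order $n^2$ adaptive queries from $n$ records \cite{HU,SU}. Without adaptivity, BHq needs only $\sqrt{2\log(m/k)}$ standard errors, a threshold that decreases with $k$.

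Dwork, Su, and Zhang \cite{DSZ} end their paper on private FDR control by asking about multiple testing when hypotheses are selected in light of earlier discoveries. They pose the question in terms of privacy, and their motivation is the protection against false discoveries that privacy provides. We take up that protection directly, using two notions from their paper: multiplicative sensitivity of $p$-values, and independence within the null. Under these two conditions, we
\begin{enumerate}
\item construct a procedure, ReusableBHq, whose price for adaptivity does not grow with the number of discoveries, and
\item show that, for small fixed $q$, the logarithm of this price is optimal up to a factor of order $\sqrt{\log\log m}$.
\end{enumerate}

The next two subsections describe the model and state the results. Section~\ref{sec:proc} develops the procedure, and Section~\ref{sec:fdr} proves FDR control. Section~\ref{sec:power} treats power and optimality, and Section~\ref{sec:disc} lists open problems. Two calculations are deferred to the appendix.

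\subsection{Making BHq reusable}\label{sec:model}

The dataset $D$ is drawn once, from one of two models:
\begin{itemize}
\item[(I)] $D=(D_1,\dots,D_n)$ consists of independent records with arbitrary distributions;
\item[(G)] $D\sim\mathcal N(\theta,I_d)$ for some $d$ and $\theta$.
\end{itemize}
A \emph{test} is a null hypothesis about the law of $D$ together with a function $p$ such that $\P(p(D)\le\alpha)\le\alpha$ for all $\alpha$ when the hypothesis is true. This requirement concerns a fixed function $p$. It says nothing about a function selected using $D$.

In round $t=1,\dots,m$, the analyst submits a test with function $p_t$. The procedure replies with a set of rejections $\cR_t\subseteq\{1,\dots,t\}$ containing $\cR_{t-1}$. Thus a rejection may come late but is never withdrawn, as in \cite{FXR}. The analyst may choose the next test using all earlier replies, private randomness, and even the law of $D$. Stopping early amounts to submitting $p\equiv1$. Assumptions on the analyst are always imposed along every \emph{path}, that is, for every value of the private randomness and every sequence of replies.

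Let $\cV_t\subseteq\cR_t$ be the rejected true nulls and $\fdp_t=|\cV_t|/|\cR_t|$, with $0/0=0$. We control
\[
\fdr=\E\Big[\max_{t\le m}\fdp_t\Big].
\]
This is the SupFDR of \cite{XR}, and it bounds the FDR at any time at which the analyst stops.

Our benchmark is BHq applied to the submitted $p$-values as if adaptivity were harmless. Let $r$ be the largest integer such that at least $r$ of $p_1(D),\dots,p_t(D)$ are at most $qr/m$, and let $\cB_t(q)$ be the set of their indices. It has exactly $r$ elements.

\begin{definition}\label{def:comp}
A procedure is \emph{$(W,\ell)$-competitive} at level $q$ if, with probability one and for every $t$,
\begin{equation}\label{eq:comp}
|\cB_t(qe^{-W})|\ge e^{-\ell}\,|\cB_t(q)|\quad\Longrightarrow\quad \cB_t(qe^{-W})\subseteq\cR_t .
\end{equation}
\end{definition}

The factor $e^{W}$ is the price paid in the nominal level. The premise of \eqref{eq:comp} asks that the BHq list not consist almost entirely of borderline findings. Theorem~\ref{thm:lower} shows that for fixed $W$ and small $q$ the premise cannot be removed.

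\subsection{FDR control from an information bound}

An analyst can resubmit one false discovery many times, so the dependence among the true nulls must enter the result. We use the independence within the null (IWN) condition of \cite{DSZ}, together with a measure of how far it fails. Let $D'$ be an independent copy of $D$.

\begin{definition}\label{def:iwn}
An analyst satisfies \emph{IWN} if, along every path, the variables $p_t(D')$ belonging to true nulls are jointly independent. For any set $S$ of true nulls on a fixed path, its \emph{effective size} $\eff(S)$ is the largest $a\in[0,|S|]$ such that
\[
\P\big(p_t(D')\le\alpha\text{ for all }t\in S\big)\le\alpha^{a}\qquad\text{for all }\alpha\in(0,1).
\]
\end{definition}

The effective size is increasing in $S$, is at least $1$ for nonempty $S$, and equals $|S|$ under IWN. The false nulls may depend arbitrarily on each other and on the true nulls. Replies about them can therefore reveal the noise in later true nulls, and IWN does not make the selected $p$-values valid.

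A first bound follows from the description length argument of \cite{DFH2}. Reject hypothesis $t$ at once if $p_t(D)\le\{q(|\cR_{t-1}|+1)/(2em)\}^{1/q}$. There are at most $\binom mR$ transcripts ending with the $R$th rejection. Under IWN, the probability that $\fdp_t$ ever reaches $q$ is therefore at most $\sum_{R\ge1}\binom mR\{qR/(2em)\}^R\le q$. However, the logarithms of the BHq critical values have been multiplied by $1/q$, and for $z$-tests so has the required sample size.

Our main theorem avoids this loss when the $p$-values are \emph{$\sigma$-insensitive} (Definition~\ref{def:ins}). This condition holds with $\sigma=3$ for $z$-tests, and for Hoeffding or McDiarmid tests of bounded statistics. Throughout, $C$ and $c$ are positive universal constants that may change between occurrences.

\begin{theorem}\label{thm:main}
Let $m\ge16$, $1/m\le q\le1/2$, $1\le\ell\le\log m$, $\sigma\ge1$, and
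\begin{equation}\label{eq:W}
W\ge C\sigma\ell\sqrt{\frac{\log\log m}{q}}.
\end{equation}
Assume model \textup{(G)}, or model \textup{(I)} with $n\ge C\sigma^2\log^5m$. ReusableBHq is $(W,\ell)$-competitive at level $q$. For every analyst whose $p$-values are $\sigma$-insensitive above $qe^{-W}/m$, it satisfies
\begin{equation}\label{eq:main}
\E\bigg[\max_{t\le m}\frac{\eff(\cV_t)}{|\cR_t|}\bigg]\le q .
\end{equation}
In particular, $\fdr\le q$ if the analyst also satisfies IWN.
\end{theorem}

The number of rounds and the number of discoveries can both be exponential in a power of $n$. The procedure sees only the numbers $p_t(D)$ and tosses $O(\log m)$ coins per round.

Inequality \eqref{eq:main} also covers dependent nulls. If on each path the true nulls split into $b$ families, each jointly independent, then $\eff(S)\ge|S|/b$ and so $\fdr\le bq$. For $z$-tests of linear contrasts in model (G), let $\|\Sigma_S\|$ be the largest eigenvalue of the correlation matrix of the statistics in $S$. The Gaussian H\"older inequality \cite[Theorem~1]{CDP} states that $\E\prod_{t\in S} f_t(z_t)\le\prod_{t\in S}(\E f_t(z_t)^{b})^{1/b}$ for nonnegative $f_t$ and $b\ge\|\Sigma_S\|$. Hence $\eff(S)\ge|S|/\|\Sigma_S\|$, and with no restriction on the contrasts,
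\[
\E\Big[\max_{t\le m}\ \fdp_t\big/\|\Sigma_{\cR_t}\|\Big]\le q .
\]
The denominator can be computed from the list of discoveries.

In sparse problems, the price in Theorem~\ref{thm:main} is too small to move the detection boundary.

\begin{corollary}\label{cor:sharp}
Fix $\sigma\ge3$ and $a\in(0,1)$, and let $m\to\infty$ with $1\le k\le m^{a}$. Run ReusableBHq with $q=(\log m)^{-1/2}$, $\ell=2\log\log m$, and equality in \eqref{eq:W}. These choices do not depend on $k$.
\begin{enumerate}
\item Under the assumptions of Theorem~\ref{thm:main}, consider any IWN analyst who submits at most $k$ false nulls. Then $\fdr\to0$, and the following holds with probability tending to one: if at least $k/\log m$ of the $p$-values are at most $(k/m)\exp\{-(\log m)^{1/3}\}$, then all such $p$-values are rejected.
\item Suppose that the tests are the two-sided $z$-tests of the coordinates of $D\sim\mathcal N(\theta,I_m)$. Suppose that $k\to\infty$ coordinates of $\theta$ are nonzero, each of magnitude at least $\sqrt{2\log(m/k)}+b$ for a fixed $b\in\mathbb R$. Then the FDR plus the expected fraction of missed signals is at most $\bPhi(b)+o(1)$, where $\bPhi$ is the standard normal tail.
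\end{enumerate}
\end{corollary}

Abraham, Castillo, and Roquain \cite[Theorem~1]{ACR} showed that $\bPhi(b)+o(1)$ is the minimax risk in the second setting, over all procedures. Protection against the adaptive analysts of Theorem~\ref{thm:main} thus costs nothing in this risk. It does have a cost in the nominal level.

\begin{theorem}\label{thm:lower}
Fix $0<q\le1/2$, $\ell\ge1$, and $W\ge0$. For all sufficiently large $m$, the following holds for every $(W,\ell)$-competitive procedure at level $q$, even one that sees all of $D$. There are a distribution in model \textup{(G)} and an IWN analyst using one-sided $z$-tests for which
\[
\fdr\ge c\min\{1,\ell^2/W^2\}.
\]
\end{theorem}

For $q<c$, FDR control therefore forces $W\ge\ell\sqrt{c/q}$. This matches \eqref{eq:W} in both $\ell$ and $q$, up to the factor $\sqrt{\log\log m}$. The case $W=0$ shows that BHq itself has worst-case $\fdr\ge c$ at every fixed nominal level, however small. For a fixed list of tests satisfying IWN, by contrast, BHq has $\fdr\le q+q\log(1/q)$ \cite{Su,FXR}.

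Several lines of work are related. Online FDR procedures \cite{FoS,FXR,XFR} require each $p$-value or e-value to be valid, either marginally or given the past, and data reuse destroys both properties. Masking methods \cite{LF} let the analyst adapt the order in which a fixed list is examined. Selective inference \cite{FST} restores validity by conditioning on the past, which requires a tractable conditional null law.

The closest results are those of Russo and Zou \cite{RZ} and Rogers, Roth, Smith, and Thakkar \cite{RRST}. They correct an adaptively chosen $p$-value using a bound on the information revealed by the whole interaction. They need no condition like IWN, but each test is charged for all of that information. We build on their idea and charge the information once, to the set of all false discoveries. Bounding information through the effect of single records follows \cite{BS,FeS}, and bounding it through a logarithmic Sobolev inequality follows \cite{ALPC}. Paying only for queries near a threshold is the idea behind \cite{BSU,CL}, and bounded noise for adaptive analysis appears in \cite{DK}.

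\section{The ReusableBHq Procedure}\label{sec:proc}

\subsection{Insensitive $p$-values}

To treat both models together, we set $n=1$ in model (G). A function of $D$ has \emph{sensitivity $\eta$} if it changes by at most $\eta$ when one record is replaced, in model (I), or if it is $\eta$-Lipschitz in the Euclidean norm, in model (G).

\begin{definition}\label{def:ins}
A $p$-value is \emph{$\sigma$-insensitive above $\nu_0$} if, for every $\nu\in[\nu_0,1/2]$, the function $\log\max\{p,\nu\}$ has sensitivity $\sigma\sqrt{\log(1/\nu)/n}$.
\end{definition}

This is the truncated logarithm that underlies the multiplicative sensitivity of \cite{DSZ}. We control it at each truncation level $\nu$. The next two examples hold for every $\nu_0>0$.

\begin{example}[Bounded statistics]
In model (I), let $T$ have sensitivity $1/n$, as does the average of any $[0,1]$-valued function of a record. By McDiarmid's inequality, $p=\exp\{-2n(T-\mu_0)_+^2\}$ is valid for the hypothesis $\E T\le\mu_0$. Where $p\ge\nu$, the derivative of $-\log p$ in $T$ is at most $\sqrt{8n\log(1/\nu)}$. So $p$ is $3$-insensitive.
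\end{example}

\begin{example}[$z$-tests]
In model (G), let $z=\langle a,D\rangle-\mu_0$ for a unit vector $a$, and let $p=\bPhi(z)$ or $p=2\bPhi(|z|)$. The normal hazard rate $\lambda=\phi/\bPhi$ is increasing and satisfies $z\le\lambda(z)\le z_++1$. Where $p\ge\nu$, the gradient of $\log p$ thus has norm at most $\sqrt{2\log(1/\nu)}+1\le3\sqrt{\log(1/\nu)}$. So $p$ is $3$-insensitive.
\end{example}

\subsection{Developing ReusableBHq}

The procedure runs one randomized threshold test for each order of magnitude of the number of discoveries. Put $w=(W-\log2)/2$ and $J=\lfloor\log_2m\rfloor$. By \eqref{eq:W}, we may assume $w\ge3$. \emph{Layer} $j\in\{0,\dots,J\}$ has parameters
\[
k_j=2^j,\qquad s_j=\lceil2e^{\ell}k_j\rceil,\qquad \alpha_j=\frac{qk_j}{m}e^{-w},\qquad L_j=\log\frac1{\alpha_j}\ge w .
\]
Write $x_t=-\log p_t(D)$. Let $x^\circ_{tj}$ be the $s_j$th largest of $x_1,\dots,x_t$, or $0$ if $t<s_j$. The score of hypothesis $t$ in layer $j$ is
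\begin{equation}\label{eq:u}
u_{tj}=\big(\min\{x_t-L_j,\ L_j-x^\circ_{tj},\ w\}\big)_+\in[0,w].
\end{equation}
The first term measures the evidence beyond the threshold. The second acts as a gate, which closes gradually when too many $p$-values approach the threshold. The layer flags the hypothesis with probability $f(u_{tj})$, where
\[
f(u)=\frac1{1+\exp\{\ell\cot(\pi u/w)\}},\qquad f(0)=0,\quad f(w)=1 .
\]
Flags are hidden from the analyst until a step-up rule releases them.

\begin{algorithm}[ht]
\caption{ReusableBHq}\label{alg}
\begin{algorithmic}[1]
\REQUIRE number of rounds $m$ and parameters $q,\ell,W$
\STATE set $F_0=\dots=F_J=\emptyset$, and write $F_{\le j}=F_0\cup\dots\cup F_j$
\FOR{$t=1$ to $m$}
\STATE receive a test and evaluate $p_t(D)$
\STATE independently for each $j$ with $|F_j|<2k_j$, add $t$ to $F_j$ with probability $f(u_{tj})$
\STATE let $j_t$ be the largest $j$ with $|F_{\le j}|\ge k_j$
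\STATE announce $\cR_t=F_{\le j_t}$, or $\cR_t=\emptyset$ if there is no such $j$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Both $j_t$ and $\cR_t$ are nondecreasing in $t$. The gate limits the number of uncertain decisions on every dataset, and it does so without making the scores more sensitive.

\begin{lemma}\label{lem:gate}
Fix a sequence of $p$-values that are $\sigma$-insensitive above $qe^{-W}/m$, and fix $j$. For every $D$, fewer than $s_j$ rounds have $u_{tj}>0$. Each $u_{tj}$ has sensitivity $\eta_j:=\sigma\sqrt{2L_j/n}$.
\end{lemma}

\begin{proof}
Let $t$ be the last round with $u_{tj}>0$. Then $x^\circ_{tj}<L_j$, so fewer than $s_j$ of $x_1,\dots,x_t$ exceed $L_j$. Every round with a positive score is among these.

The score is unchanged if each $x_i$ is replaced by $\min\{x_i,L_j+w\}$. These truncations have sensitivity $\sigma\sqrt{(L_j+w)/n}\le\eta_j$. Order statistics, minima, and positive parts are $1$-Lipschitz in the maximum norm, which proves the second claim.
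\end{proof}

\subsection{Competing with BHq}

\begin{proposition}\label{prop:comp}
For any sequence of $p$-values, ReusableBHq is $(W,\ell)$-competitive at level $q$ and satisfies $\cR_t\subseteq\cB_t(q)$.
\end{proposition}

\begin{proof}
A hypothesis flagged in layer $j$ has $p$-value below $\alpha_j$. Hence every rejected $p$-value is below $\alpha_{j_t}\le q|\cR_t|/m$. This is compliance in the sense of \cite{DSZ}, and it implies $\cR_t\subseteq\cB_t(q)$.

Let $q'=qe^{-W}=qe^{-2w}/2$. Suppose that the premise of \eqref{eq:comp} holds and $r=|\cB_t(q')|\ge1$. Choose $i$ with $k_i\le r<2k_i$, and let $j\ge i$. Since $s_j>e^\ell r\ge|\cB_t(q)|$, fewer than $s_j$ of the first $t$ $p$-values are at most $qs_j/m$. As $qs_j/m\ge\alpha_je^w$, we get $L_j-x^\circ_{t'j}\ge w$ for all $t'\le t$. Each $t'\in\cB_t(q')$ has $p$-value at most $q'r/m\le\alpha_je^{-w}$, so $u_{t'j}=w$. After round $t$, therefore,
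\[
|F_j|=2k_j\quad\text{or}\quad F_j\supseteq\cB_t(q'),\qquad\text{for every }j\ge i .
\]
Taking $j=i$ gives $|F_i|\ge k_i$, and so $j_t\ge i$. The first alternative is impossible for $j=j_t$. Indeed, it contradicts the maximality of $j_t$ if $j_t<J$, and $2k_J>m$. Thus $\cB_t(q')\subseteq F_{j_t}\subseteq\cR_t$.
\end{proof}

\section{Proving FDR Control Using Entropy}\label{sec:fdr}

This section proves \eqref{eq:main}. Making $V$ independent true nulls significant at level $\alpha_j$ takes about $VL_j$ nats of information about $D$. Layers $0,\dots,j$ together reveal only about $\rho k_jL_j$ nats, where
\[
\rho=\sigma^2\ell^2/w^2 .
\]
The factor $L_j$ cancels, which leaves $V/k_j$ of order at most $\rho$. Throughout, we condition on the analyst's private randomness, so that the analyst is deterministic.

\subsection{Reducing to a fixed number of layers}\label{sec:reduce}

Generate the coins from independent uniform variables $U_{ti}$, flagging when $U_{ti}$ is below the flag probability. Let $\Pi_j$ be Algorithm~\ref{alg} restricted to layers $0,\dots,j$, run against the same analyst with the same $D$ and $U_{ti}$. If $j_t\le j$ in the full procedure, then no higher layer has affected a reply. By induction on the rounds, the two runs agree through round $t$.

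We also keep the flag probabilities away from $0$ and $1$, for the analysis only. Let $h(u)$ be $-\ell\cot(\pi u/w)$ clipped to $[-h_{\max},h_{\max}]$, where $h_{\max}=6\log m$. Let $\overline\Pi_j$ be $\Pi_j$ with $f$ replaced by $\bar f=1/(1+e^{-h})$. The runs of $\Pi_j$ and $\overline\Pi_j$ coincide on the event
\[
\Omega=\{m^{-6}<U_{ti}<1-m^{-6}\text{ for all }t,i\},\qquad \P(\Omega^c)\le2m(J+1)m^{-6}\le m^{-4}.
\]

Let $Y=(Y_{ti})_{t\le m,\,i\le j}$ be the flag indicators of $\overline\Pi_j$. This array determines all replies and all submitted tests. It therefore determines the set $S_j$ of true nulls that $\overline\Pi_j$ ever flags. If $j_t=j$, then on $\Omega$ we have $\cV_t\subseteq S_j$ and $|\cR_t|\ge k_j$. Consequently,
\begin{equation}\label{eq:reduce}
\max_{t\le m}\frac{\eff(\cV_t)}{|\cR_t|}\le\max_{j\le J}\frac{\eff(S_j)}{k_j}\qquad\text{on }\Omega .
\end{equation}

For each of the finitely many possible values $y$ of $Y$, the likelihood $g_y(D)=\P(Y=y\mid D)$ is a product of Bernoulli probabilities and is bounded away from zero. Write $\Ent(g)=\E[g\log g]-\E g\log\E g$, and define
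\[
K_j=\frac{\Ent(g_y)}{\E g_y}\quad\text{on the event }\{Y=y\}.
\]
This is the Kullback--Leibler divergence of the law of $D$ given $Y$ from the law of $D$. Its mean is the mutual information between $D$ and $Y$.

\subsection{The information needed for false discoveries}

If an event has probability $a$ under a measure $Q$ and probability $b$ under a measure $P$, the data processing inequality gives
\begin{equation}\label{eq:dpi}
\mathrm{KL}(P\,\|\,Q)\ge b\log(1/a)-\log2 .
\end{equation}

\begin{lemma}\label{lem:cost}
With probability at least $1-2m^{-4}$, we have $L_j\eff(S_j)\le4K_j$.
\end{lemma}

\begin{proof}
For a fixed $y$, let $\mathcal A_y$ be the set of datasets on which all $p$-values of the corresponding set $S_j$ are at most $\alpha_j$. By Definition~\ref{def:iwn}, its prior probability is at most $\exp\{-L_j\eff(S_j)\}$. On $\Omega$ we have $D\in\mathcal A_Y$. By Markov's inequality, $\P(D\in\mathcal A_Y\mid Y)\ge1/2$ with probability at least $1-2m^{-4}$. In that case \eqref{eq:dpi} yields
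\[
K_j\ge\tfrac12L_j\eff(S_j)-\log2 .
\]
If $S_j$ is nonempty, then $L_j\eff(S_j)\ge3>4\log2$ and the claim follows. If $S_j$ is empty, the claim is trivial.
\end{proof}

\subsection{The information revealed by the procedure}

\begin{lemma}\label{lem:leak}
Under the assumptions of Theorem~\ref{thm:main}, for every $j$ and every $r\ge1$,
\[
\E K_j\le C\rho L_jk_j,\qquad \|K_j\|_{r}\le C\rho L_j\,(rk_j+r^2\log^5m),
\]
where $\|\cdot\|_r$ denotes the $L^r$ norm.
\end{lemma}

The proof rests on a martingale. Fix the value of $D$, and in model (I) also fix a dataset $\widetilde D$ that differs from $D$ in one record. Order the coins of $\overline\Pi_j$ by round and then by layer. For each coin that is tossed, put $\bar f_{ti}=\bar f(u_{ti}(D))$ and
\[
\Delta_{ti}=\begin{cases}h(u_{ti}(D))-h(u_{ti}(\widetilde D))&\text{in model (I)},\\ \nabla_D\,h(u_{ti}(D))&\text{in model (G)}.\end{cases}
\]
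Here the tests are those determined by the earlier coins, and they are held fixed when the dataset varies. In model (G), the finitely many gradients exist for almost every $D$. Summing over the coins that are tossed, define
\[
M=\sum(Y_{ti}-\bar f_{ti})\Delta_{ti},\qquad A=\sum\bar f_{ti}(1-\bar f_{ti})|\Delta_{ti}|^2 .
\]
Then $M$ is the final value of a martingale, and $A$ is its predictable variation. Set
\[
v=\frac{\ell^2\eta_j^2k_j}{w^2},\qquad \beta=\frac{2\pi h_{\max}^2\eta_0}{w}.
\]
The next lemma is proved in the appendix.

\begin{lemma}\label{lem:mart}
With expectations taken over the coins, and for $r\ge1$,
\[
\E(|M|^2+A)\le Cv,\qquad\big\||M|^2+A\big\|_r\le C(rv+r^2\beta^2).
\]
In model \textup{(I)}, the log-likelihood ratio $\Lambda=\log\{g_Y(D)/g_Y(\widetilde D)\}$ satisfies $\Lambda\le M+2A$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:leak}]
In model (G), each $g_y$ is Lipschitz, and $\nabla\log g_y(D)=M$ on $\{Y=y\}$. The Gaussian logarithmic Sobolev inequality \cite[Chapter~5]{BLM} states that $\Ent(g)\le\frac12\E[g|\nabla\log g|^2]$. Applying it to $g_y$ and dividing by $\E g_y$ gives
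\begin{equation}\label{eq:KG}
K_j\le\tfrac12\E\big[|M|^2\mid Y\big].
\end{equation}

In model (I), let $D^{(a)}$ be $D$ with record $a$ replaced by an independent copy. Write $g=g_y(D)$ and $g^{(a)}=g_y(D^{(a)})$. Subadditivity of entropy \cite[Chapter~4]{BLM} bounds $\Ent(g)$ by the sum over $a$ of its expected entropy in record $a$ alone. By Jensen's inequality, each such entropy is at most the conditional covariance of $g$ and $\log g$. Since $g$ and $g^{(a)}$ are exchangeable, we obtain
\[
\Ent(g)\le\sum_{a=1}^n\E\Big[(g-g^{(a)})_+\log\frac g{g^{(a)}}\Big]\le\sum_{a=1}^n\E\Big[g\,\psi\Big(\log\frac g{g^{(a)}}\Big)\Big],
\]
where $\psi(x)=\min\{x_+,x_+^2\}$. The second step uses $1-e^{-x}\le\min\{1,x\}$.

Let $M_a,A_a,\Lambda_a$ correspond to $\widetilde D=D^{(a)}$. By Lemma~\ref{lem:mart}, $\Lambda_a\le\max\{2|M_a|,4A_a\}$, so $\psi(\Lambda_a)\le4(M_a^2+A_a)$. Dividing by $\E g_y$ gives
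\begin{equation}\label{eq:KI}
K_j\le4\sum_{a=1}^n\E\big[M_a^2+A_a\mid Y\big].
\end{equation}

Conditional expectation is a contraction in $L^r$. In either model, \eqref{eq:KG} or \eqref{eq:KI} and Lemma~\ref{lem:mart} therefore give
\[
\E K_j\le Cnv,\qquad\|K_j\|_r\le Cn(rv+r^2\beta^2).
\]
Finally, $nv=2\rho L_jk_j$. Since $L_0\le L_j+\log m\le2L_j\log m$, we also have $n\beta^2\le C\rho L_j\log^5m$.
\end{proof}

\subsection{Controlling the FDR}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Competitiveness is Proposition~\ref{prop:comp}. Put $X_j=K_j/(L_jk_j)$. The left side of \eqref{eq:reduce} never exceeds $1$. The exceptional events in \eqref{eq:reduce} and Lemma~\ref{lem:cost} have total probability at most $(2J+3)m^{-4}\le m^{-3}$. Hence
\[
\E\bigg[\max_{t\le m}\frac{\eff(\cV_t)}{|\cR_t|}\bigg]\le4\,\E\max_{j\le J}X_j+m^{-3}.
\]

Take $r=\lceil\log(J+1)\rceil$, and call layer $j$ large if $k_j\ge r\log^5m$. By Lemma~\ref{lem:leak}, a large layer has $\|X_j\|_r\le C\rho r$. Therefore
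\[
\E\max_{j\text{ large}}X_j\le\Big(\sum_{j\text{ large}}\E X_j^r\Big)^{1/r}\le(J+1)^{1/r}C\rho r\le C\rho\log\log m .
\]
There are at most $1+\log_2(r\log^5m)\le C\log\log m$ other layers, and each has $\E X_j\le C\rho$. The left side of \eqref{eq:main} is thus at most
\[
\frac{C\sigma^2\ell^2\log\log m}{w^2}+m^{-3}.
\]
This is at most $q$ when the constant in \eqref{eq:W} is large enough.
\end{proof}

The proof does not need the total privacy loss $\Lambda$ to be small, which is why the number of discoveries is unrestricted. If that number is capped, the procedure is also private.

\begin{proposition}\label{prop:dp}
Consider model \textup{(I)} under the assumptions of Theorem~\ref{thm:main}. The procedure $\Pi_j$ makes fewer than $4k_j$ rejections and satisfies \eqref{eq:main}. If $8m^{-4}\le\delta\le1/2$ and
\[
\frac{C\ell\eta_0}{w}\Big(\sqrt{k_j\log(1/\delta)}+\log^2m\,\log(1/\delta)\Big)\le\varepsilon\le1,
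\]
then its sequence of replies is $(\varepsilon,\delta)$-differentially private.
\end{proposition}

\begin{proof}
The number of flags is at most $\sum_{i\le j}2k_i<4k_j$, and the proof of \eqref{eq:main} is unchanged. Apply Lemma~\ref{lem:mart} with $r=\log(2/\delta)$. By Markov's inequality, $M^2+A\le\varepsilon^2/9$ with probability at least $1-\delta/2$, and then $\Lambda\le\varepsilon$. So $\overline\Pi_j$ is $(\varepsilon,\delta/2)$-private. Passing to $\Pi_j$ adds at most $(1+e^\varepsilon)\P(\Omega^c)\le\delta/2$ to the second parameter.
\end{proof}

\section{Power and Optimality of ReusableBHq}\label{sec:power}

Throughout this section, $q'=qe^{-W}$.

\subsection{The sparse detection boundary}

To apply \eqref{eq:comp}, we must show that an adaptive analyst cannot inflate $\cB_m(q)$ by much. The information bound gives this as well.

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
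Theorem~\ref{thm:main} gives $\fdr\le q\to0$. Choose $j$ with $k\le k_j<2k$. If $j_m>j$, then $|\cR_m|\ge2k$ and $\fdp_m\ge1/2$, which has probability at most $2q$. With probability tending to one, the procedure therefore agrees with $\overline\Pi_j$ in every round.

Fix a value $y$ of the flag array of $\overline\Pi_j$, and evaluate its tests on fresh data. If BHq at level $q$ makes $R\ge2k$ rejections, then at least $R/2$ true null $p$-values are at most $qR/m$. These $p$-values are independent, and the expected number below this threshold is at most $qR$. For large $m$, the Chernoff bound gives probability at most $(2eq)^{R/2}\le e^{-R/2}$. Summing over $R$, the event $|\cB_m(q)|\ge k\log m$ has probability at most $3e^{-(k\log m)/2}$ when the data and $Y$ are independent. By \eqref{eq:dpi}, its probability under their joint law is at most
\[
\frac{\E K_j+\log2}{(k\log m)/2-\log3}.
\]
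This tends to zero, because Lemma~\ref{lem:leak} gives $\E K_j=O(qk\log m)$.

We have $W=O\{(\log m)^{1/4}(\log\log m)^{3/2}\}$. So for large $m$,
\[
\alpha:=(k/m)\exp\{-(\log m)^{1/3}\}\le\frac{q'k}{m\log m}.
\]
If at least $k/\log m$ of the $p$-values are at most $\alpha$, then all such $p$-values belong to $\cB_m(q')$. Since $e^\ell=\log^2m$, the premise of \eqref{eq:comp} then holds on the event $|\cB_m(q)|<k\log m$. This proves the first part.

For the second part, use $2\bPhi(|z|)\le e^{-z^2/2}$ and $\sqrt{2\log(1/\alpha)}=\sqrt{2\log(m/k)}+o(1)$. Each signal has $p$-value at most $\alpha$ with probability at least $1-\bPhi(b)-o(1)$, independently of the others. The law of large numbers and the first part finish the proof.
\end{proof}

\subsection{A lower bound from pooling discoveries}

The analyst in Theorem~\ref{thm:lower} exploits the winner's curse. The estimates of the discovered effects are biased upward, and pooling enough of them makes this bias significant. Set
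\[
\gamma=\tfrac14\min\{1,\ell/W\},\quad\kappa=\lceil16/\gamma^2\rceil,\quad\tau=\sqrt{\log m},\quad\mu=(1-\gamma)\tau,\quad\varpi=\frac{\bPhi(\tau)}{\bPhi(\gamma\tau)},
\]
and note that $\varpi\to0$. Let $d=\lfloor m/2\rfloor$. Draw $\theta_1,\dots,\theta_d$ independently, each equal to $\mu$ with probability $\varpi$ and to $0$ otherwise, and let $D\sim\mathcal N(\theta,I_d)$. The next lemma, proved in the appendix, verifies the premise of \eqref{eq:comp} for these data.

\begin{lemma}\label{lem:count}
With probability tending to one, the following holds for all $N\ge0$ simultaneously. Append to $\bPhi(D_1),\dots,\bPhi(D_d)$ any $N$ $p$-values not exceeding $q'/m$ and at most $N$ arbitrary $p$-values, for a total of $t\le m$. Then $|\cB_t(q')|\ge e^{-\ell}|\cB_t(q)|$ and $|\cB_t(q')|\ge2\kappa$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The analyst knows $\theta$. In rounds $i\le d$, it tests $\theta_i\le0$ with $p$-value $\bPhi(D_i)$. Afterwards, as long as there are $\kappa$ rejected coordinates with $\theta_i=\mu$ that it has not yet used, it takes the first $\kappa$ of them as a group $S$ and tests
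\[
\sum_{i\in S}\theta_i\le\kappa\mu\qquad\text{with}\qquad p=\bPhi\Big(\kappa^{-1/2}\sum_{i\in S}(D_i-\mu)\Big).
\]
It stops at the first round $T\ge d$ after which no group is available. Clearly $T\le d+d/\kappa\le m$. Every pooled hypothesis is a true null. Along every path, the true nulls involve disjoint sets of coordinates, so IWN holds.

Call coordinate $i$ \emph{low} if $D_i<(1-\gamma/2)\tau$. Given $D$, a low coordinate has $\theta_i=\mu$ with probability at most
\[
\epsilon_m=\frac{\varpi}{1-\varpi}\cdot\frac{\phi(\gamma\tau)}{\phi(\tau)}\,e^{-\mu\gamma\tau/2}.
\]
This tends to zero, since $\varpi\phi(\gamma\tau)/\phi(\tau)\to\gamma$.

Given $D$ and the procedure's coins, the $\theta_i$ are independent, and the interaction depends on $\theta_i$ only after $i$ has been rejected. Reveal the $\theta_i$ in order of rejection, breaking ties by index. The indicators of $\theta_i=\mu$ for the low rejected coordinates are then dominated by an i.i.d.\ Bernoulli$(\epsilon_m)$ sequence. The running averages of that sequence form a backward martingale, so they all stay below $1/2$ with probability at least $1-2\epsilon_m$. On this event, the low rejected coordinates include at least as many true nulls as false nulls. Assume this event and that of Lemma~\ref{lem:count}.

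Let $R_1$ be the number of true discoveries at time $T$. Lemma~\ref{lem:count} with $N=0$ and competitiveness give $|\cR_T|\ge|\cR_d|\ge2\kappa$. So $\fdp_T\ge1/2$ if $R_1<\kappa$. Otherwise, the analyst has tested $\lfloor R_1/\kappa\rfloor\ge R_1/(2\kappa)$ groups, and there are two cases.
\begin{itemize}
\item At least half of the groups contain a low coordinate. Then at least $R_1/(4\kappa)$ low false nulls have been rejected, and hence at least as many true nulls.
\item More than half of the groups contain no low coordinate. Each such group has $z$-statistic at least $\sqrt\kappa\,\gamma\tau/2\ge2\tau$, and thus $p$-value at most $m^{-2}\le q'/m$. By Lemma~\ref{lem:count} and competitiveness, all these groups belong to $\cR_T$.
\end{itemize}
In both cases $|\cV_T|\ge R_1/(4\kappa)$, so $\fdp_T\ge1/(4\kappa+1)$. On average over $\theta$, we conclude that $\fdr\ge1/(4\kappa+1)-o(1)$, where the $o(1)$ term does not depend on the procedure. Some $\theta$ attains this bound, and $4\kappa+1\le1029\max\{1,W^2/\ell^2\}$.
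\end{proof}

\subsection{The need for insensitivity}

Without a restriction on the $p$-values, no procedure with the two properties in Proposition~\ref{prop:comp} is valid at a price close to \eqref{eq:W}.

\begin{proposition}\label{prop:sens}
Fix $0<q\le1/2$ and $\ell\ge1$, and let $W=o(\log m)$. Consider any $(W,\ell)$-competitive procedures with $\cR_t\subseteq\cB_t(q)$. If arbitrary valid $p$-values are allowed, the supremum of $\fdr$ over data distributions and IWN analysts tends to $1$ as $m\to\infty$.
\end{proposition}

\begin{proof}
Fix an integer $b\ge1$, and put $d=\lfloor m/2\rfloor$, $k=\lceil\sqrt m\rceil$, $V=bk$, and $\alpha=q'V/m$. The data consist of independent batches of $d$ independent uniform variables, one batch for each $k$-subset of $\{1,\dots,d\}$. Call a batch good if at least $V$ of its entries are at most $\alpha$. For large $m$, this has probability at least
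\[
\binom dV\alpha^V(1-\alpha)^d\ge(q'/3)^Ve^{-V}=e^{-o(k\log m)}.
\]
There are $\binom dk\ge e^{(k\log m)/3}$ batches, so a good one exists with probability tending to one. Let $S(D)$ be the subset indexing the first good batch, or a fixed subset if there is none.

In round $i\le d$, the analyst tests the hypothesis $\P(i\in S(D))=0$ with the valid $p$-value $\mathbf 1\{i\notin S(D)\}$. These hypotheses are false, and the procedure must announce $\cR_d=S(D)$. The analyst then tests each entry $U$ of that batch for uniformity, with $p=\alpha$ if $U\le\alpha$ and $p=1$ otherwise. IWN holds. If the batch is good, both $\cB_{2d}(q')$ and $\cB_{2d}(q)$ consist of all $p$-values below $1$. Thus $\fdp_{2d}\ge V/(V+k)=b/(b+1)$, and $b$ was arbitrary.
\end{proof}

\section{Discussion}\label{sec:disc}

For insensitive $p$-values under IWN, the FDR can be controlled on a reused dataset at a price that does not grow with the number of discoveries. Each discovery reveals some information about the sample, but it also enlarges the denominator of the false discovery proportion. A suitably randomized threshold keeps the two effects in balance.

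Several questions remain. First, we do not know whether the factor $\sqrt{\log\log m}$ in \eqref{eq:W} is necessary. It enters only through the maximum over layers. Second, we have not optimized the constants, and the results should not be read as a practical calibration. Third, IWN is a real restriction, because follow-up hypotheses are often correlated. Inequality \eqref{eq:main} quantifies the resulting loss, and it would be useful to have a procedure that uses known correlations to compensate for it. Last, our analyst sees only the rejections. Releasing effect estimates as well would reveal more information, and the right price for doing so is open.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:mart}]
\emph{Increments.} The function $h$ is nondecreasing, and differentiating the cotangent gives
\[
h'(u)\le\frac\pi w\Big(\ell+\frac{h(u)^2}\ell\Big)\le\frac{2\pi h_{\max}^2}w\qquad\text{almost everywhere}.
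\]
By Lemma~\ref{lem:gate} and $\eta_i\le\eta_0$, we have $|\Delta_{ti}|\le\beta$. Also $L_0\le2\log m+w$ and $w\ge3$, so $L_0/w^2\le\log m$ and $\beta^2\le C\sigma^2\log^5m/n$. In model (I), the assumption on $n$ therefore ensures $\beta\le1$.

Abbreviate $h=h(u_{ti}(D))$. In model (I), the clipped logit has absolute value at most $|h|+1$ between $u_{ti}(D)$ and $u_{ti}(\widetilde D)$. In model (G), the derivative bound applies directly. In both models,
\[
|\Delta_{ti}|\le\frac{3\pi\ell\eta_i}w\Big(1+\frac{h^2}{\ell^2}\Big).
\]

\emph{Predictable variation.} We claim that
\begin{equation}\label{eq:ramp}
\bar f_{ti}(1-\bar f_{ti})\Big(1+\frac{h^2}{\ell^2}\Big)^2\le C\Big(\bar f_{ti}+e^{-\ell}\,\mathbf 1\{u_{ti}>0\}+\frac1m\Big).
\end{equation}
If $|h|\le2\ell$, the left side is at most $25\bar f_{ti}$. Otherwise it is at most $e^{-|h|}(1+h^2)^2\le Ce^{-|h|/2}$. This is at most $Ce^{-\ell}$, and it is at most $Cm^{-3}$ when $u_{ti}=0$, since then $|h|=h_{\max}$. This proves \eqref{eq:ramp}.

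By Lemma~\ref{lem:gate}, the last two terms in the parentheses of \eqref{eq:ramp} sum over $t$ to at most $e^{-\ell}s_i+1\le4k_i$. Put
\[
c_i=\frac{\eta_i^2}{\eta_0^2}=\frac{L_i}{L_0}\le1,\qquad Z=\sum c_i\bar f_{ti},\qquad z_0=\sum_{i\le j}c_ik_i\ge1,
\]
where the sum in $Z$ runs over the coins that are tossed. We have shown that
\[
A\le C(\ell\eta_0/w)^2(Z+z_0).
\]
Since $1-e^{-x}\ge x/2$ on $[0,1]$, the process $\exp\{\sum c_i(\bar f_{ti}/2-Y_{ti})\}$ is a supermartingale. The caps on the layers give $\sum c_iY_{ti}\le2z_0$. Hence $\P(Z>4z_0+2x)\le e^{-x}$ for $x\ge0$, and so $\|Z\|_r\le4z_0+2r$. Moreover,
\[
L_0z_0=\sum_{i\le j}\{L_j+(j-i)\log2\}\,2^i\le3L_jk_j ,
\]
so $(\ell\eta_0/w)^2z_0\le3v$. Using $z_0\ge1$ and $\ell\eta_0/w\le\beta$, we conclude that
\[
\E A\le Cv,\qquad\|A\|_r\le C(v+r\beta^2).
\]

\emph{Moments of $M$.} Orthogonality of martingale increments gives $\E|M|^2=\E A$. For higher moments we use the Rosenthal--Burkholder inequality with constants of optimal order \cite[Theorem~4.1]{Pin}. For a martingale in a Hilbert space with increments bounded by $\beta$, predictable variation $A$, and final value $M$, it states that
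\[
\big\||M|\big\|_{2r}\le C\big(\sqrt r\,\|A\|_r^{1/2}+r\beta\big),\qquad r\ge1 .
\]
Squaring and inserting the bound on $\|A\|_r$ gives the stated moment bound.

\emph{The likelihood ratio.} Let $\Gamma(x)=\log(1+e^x)$, so that $\Gamma'(h)=\bar f_{ti}$ and $\Gamma''(h)=\bar f_{ti}(1-\bar f_{ti})$. In model (I), coin $(t,i)$ contributes to $\Lambda$ the amount
\[
(Y_{ti}-\bar f_{ti})\Delta_{ti}+\big\{\Gamma(h-\Delta_{ti})-\Gamma(h)+\Gamma'(h)\Delta_{ti}\big\}.
\]
We have $|(\log\Gamma'')'|\le1$ and $|\Delta_{ti}|\le1$. By Taylor's theorem, the term in braces is at most $(e/2)\Gamma''(h)\Delta_{ti}^2$. Summing over the coins gives $\Lambda\le M+2A$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
The $p$-values $\bPhi(D_i)$ are i.i.d.\ with distribution function
\[
G(\alpha)=(1-\varpi)\alpha+G_1(\alpha),\qquad G_1(\alpha)=\varpi\,\bPhi\big(\bPhi^{-1}(\alpha)-\mu\big).
\]
With $z=\bPhi^{-1}(\alpha)$ and $\lambda$ the normal hazard rate,
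\[
\frac{d\log G_1}{d\log\alpha}=\frac{\lambda(z-\mu)}{\lambda(z)}.
\]
For $\tau/2\le z\le\tau+1$, this ratio is at most $\{(z-\mu)_++1\}/z\le\gamma+o(1)$. For $0\le z\le\tau/2$, it is at most $\lambda(-\tau/4)/\lambda(0)=o(1)$. Put $\gamma'=1.1\gamma$. For large $m$, it follows that
\begin{equation}\label{eq:elastic}
G_1(b)\le(b/a)^{\gamma'}G_1(a)\qquad\text{whenever }\bPhi(\tau+1)\le a\le b\le1/2 .
\end{equation}

Let $\alpha_*=\bPhi(\tau)$, so that $G_1(\alpha_*)=\alpha_*$, and let $\alpha_-=(q'/3)^{1/(1-\gamma')}\alpha_*$. For large $m$ we have $\alpha_-\ge\bPhi(\tau+1)$, and \eqref{eq:elastic} gives $G_1(\alpha_-)\ge3\alpha_-/q'$. Also $m\alpha_-\to\infty$.

Let $Q(\alpha)=\#\{i\le d:\bPhi(D_i)\le\alpha\}$. The process $Q(\alpha)/\{dG(\alpha)\}$ is a backward martingale with mean $1$, and its variance at $\alpha_-$ tends to zero. By Doob's inequality, with probability tending to one,
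\begin{equation}\label{eq:lln}
Q(\alpha)=(1+o(1))\,\frac m2\,G(\alpha)\qquad\text{uniformly in }\alpha\ge\alpha_- .
\end{equation}
The rest of the argument is deterministic on this event.

Write $r=|\cB_t(q')|$ and $R=|\cB_t(q)|$, and let $a=q'r/m$ and $b=qR/m$ be the two BHq thresholds. By \eqref{eq:lln}, $Q(\alpha_-)\ge m\alpha_-/q'$, which implies $r\ge m\alpha_-/q'$. Hence $r\ge2\kappa$ for large $m$, and $\alpha_-\le a\le b\le1/2$. Counting the $p$-values below each threshold gives
\[
r\ge Q(a)+N,\qquad R\le Q(b)+2N .
\]
By \eqref{eq:elastic}, \eqref{eq:lln}, and $q\le1/2$,
\[
Q(b)\le(1+o(1))\big\{R/4+(b/a)^{\gamma'}Q(a)\big\}.
\]
Set $\xi=R/r$, so that $b/a=e^W\xi$. For large $m$, the last two displays give
\[
\xi\le1.35\max\{2,(e^W\xi)^{\gamma'}\}.
\]
If the maximum equals $2$, then $\xi\le2.7<e^\ell$. Otherwise, since $\gamma'\le0.275$ and $\gamma'W\le0.275\,\ell$,
\[
\log\xi\le\frac{\log1.35+0.275\,\ell}{0.725}<\ell .
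\]
In both cases $r\ge e^{-\ell}R$.
\end{proof}

\end{document}
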